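# Congestion-Free Update of Mixed Splittable and Unsplittable Flows Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—An SDN controller moves traffic between two routings through intermediate stages, so that asynchronous switch updates overload no link. Whether such a plan exists is known to be decidable when all flows are splittable, and also when all are unsplittable. We prove that it is undecidable when both kinds are present, provided that splitting ratios have unbounded precision and flows may move repeatedly. This holds in one fixed fat-tree with unit capacities and a single unsplittable flow. We also find the exact boundary. Let Δ be the total number of alternative paths of the unsplittable flows. The problem is undecidable for every Δ ≥ 3 and decidable for Δ ≤ 2. The algorithm, for which we give no running-time bound, decides connectivity in any infinite undirected graph whose edge set is a rational polytope.

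**Index Terms**—SDN, data center networks, network update, transient congestion, decidability.

## 1 Introduction

Switches apply a routing change at different times, so a link may briefly carry its old and its new traffic together. SWAN [2] and zUpdate [3] therefore divide an update into stages, and search for a plan with an increasing number of stages. Zheng, Xu, Chen, Dai and Wu [1] point out that real traffic is mixed: some flows can be split over several paths, while others, such as video, cannot. Their bounded congestion update problem (BCUP) asks for the shortest plan that keeps such traffic below a given congestion threshold. They prove it NP-hard and give a heuristic, which may stop without finding a plan.

Any such search faces the same question: when may it conclude that no plan exists? For splittable flows there is a polynomial-time test [5]. For unsplittable flows there are finitely many routings, and exponential time suffices [6]. We show that for mixed traffic there is no test at all.

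We make three contributions. First, we prove that the existence of a congestion-free plan is undecidable, even in a fixed fat-tree with only one unsplittable flow (Theorem 1). Hence no computable function of the input length bounds the optimum of BCUP. Likewise, no algorithm with a computable time bound finds a plan whenever one exists, whatever approximation ratio is allowed.

Second, we show how little is needed for this. When transient load is counted per flow and link, two splittable flows and one unsplittable flow suffice, and neither number can be lowered (Theorem 2). In the fat-tree, the unsplittable flow can be replaced by one switch with a bounded flow table (Theorem 3).

Third, we determine how much freedom the unsplittable flows can have before decidability is lost. Let Δ be the sum, over these flows, of the number of allowed paths minus one. Every way of obtaining Δ ≥ 3 is undecidable, and we give a decision algorithm for Δ ≤ 2 (Theorem 4).

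**TABLE 1. Existence of a congestion-free plan.**

| Traffic | Status | Source |
|---|---|---|
| All splittable | Polynomial time | [5] |
| All unsplittable | NP-hard, in EXPTIME | [5], [6] |
| Mixed, Δ ≤ 2 | Decidable | Theorem 4 |
| Mixed, Δ ≥ 3 | Undecidable | Theorem 1 |

The negative results use exact capacity constraints and arbitrarily precise splitting ratios, as in the model of [1]. The hard fat-tree instances of Theorem 1 can all be updated in ⌈1/ε⌉ steps if congestion 1+ε is tolerated. This supports the proposal of [1] to accept a little transient congestion.

We review related work in §2. The model and the main hardness result are in §3, and §4 treats three flows and bounded tables. The decision algorithm is in §5. We consider tolerated congestion in §6 and conclude in §7.

## 2 Related Work

We discuss work on network update first, and then the sources of our techniques.

SWAN [2] shows that splittable flows can be migrated by linear interpolation when every link has slack. Brandt et al. [5] decide in polynomial time whether they can be migrated without slack, and prove NP-hardness for unsplittable flows. Foerster [6] places the unsplittable case in EXPTIME. Dionysus [4] schedules updates under both capacity and table limits. Amiri et al. [8] and Henzinger et al. [9] prove NP-hardness in a model where nodes switch individually between two given paths.

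The survey [7] notes that, when flows may move more than once, membership in NP is open except for splittable flows without memory limits. Theorems 1 and 3 answer this negatively for mixed traffic and for splittable traffic with a table limit. We know of no earlier undecidability result for congestion-free update.

Simulating machines by piecewise affine maps is classical [11], as is storing a counter c as 2^{−c} [12]. Our argument that backward steps do no harm is Post's [13]. The new task is to realize such a map using only link capacities and reversible steps.

Our algorithm concerns the iteration of a polyhedral relation. Directed reachability for such relations is at least as hard as the Positivity problem for linear recurrences [16]. Termination from all initial states was recently shown decidable over the reals [17]. We need undirected reachability, which we reduce to the orbit problem of Kannan and Lipton [14]. Lemma 3 adapts the description of convex equivalence relations by Sokolova and Woracek [15].

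## 3 A Decision Framework

### 3.1 A Motivating Example

Let links e₁ and e₂ have capacity 2. A splittable unit flow F_A sends y over e₁ and 1−y over e₂. A second one, F_B, sends y′ over e₂ and 1−y′ over e₁. An unsplittable unit flow F_C either crosses both links or takes a detour.

While F_C is on the detour, y and y′ can change freely. F_C can leave the detour only if y = y′. Once it has done so, both links are full and neither ratio can change. An unsplittable flow can thus compare two real numbers and lock them. We build a computer from these two operations.

### 3.2 Network Model and Problem Definitions

We use the model of [1]. A network is a directed graph with link capacities C_e. Each flow f has a demand d^f and a set P(f) of simple paths. A *routing* x assigns real amounts x_{f,p} ≥ 0, with total d^f, to the paths of each flow. An unsplittable flow must use a single path. All input numbers are rational.

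In a *step* from x to x′, the transient load of a link e is given by one of two rules:

$$\sum_f\sum_{p\ni e}\max(x_{f,p},x'_{f,p})\qquad\text{(path rule [1], [2])},$$

$$\sum_f\max\Big(\sum_{p\ni e}x_{f,p},\ \sum_{p\ni e}x'_{f,p}\Big)\qquad\text{(link rule [3], [5])}.$$

The rules agree when the paths of each flow are link-disjoint. Our results hold for both unless one is named.

Given a threshold σ, a step is *safe* if every transient load is at most σC_e. A routing x is *feasible* if the step from x to x is safe. A *plan* is a finite sequence of safe steps. By scaling capacities we assume σ = 1, except in §6.

**Problem 1. Update Existence Problem (UEP).** Given feasible routings a and b, is there a plan from a to b?

UEP asks whether BCUP has any solution. It is recursively enumerable, because fixing the number of stages and the unsplittable paths at each stage leaves a linear program.

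A *mode* is a choice of one path for every unsplittable flow. The *mode graph* Γ joins two modes if they differ in exactly one flow. Its degree is

$$\Delta=\sum_{f\text{ unsplittable}}(|P(f)|-1).$$

Two facts follow directly from the load formulas.

**Property 1.** The reverse of a safe step is safe. Every safe step can be divided into safe steps that each change one flow.

**Property 2.** Under the link rule, a step that changes one flow is safe exactly when both of its ends are feasible.

### 3.3 Problem Formulation

Our reductions pass through a formulation with no topology.

**Definition 1.** A *packing system* consists of finitely many *blocks* and *rows*.

- A block is a vector of nonnegative variables z_p, called *ports*, with sum 1. Some blocks are *discrete*, and their ports must be 0 or 1. The others are *continuous*.
- A row is an inequality $z_{p_1}+\dots+z_{p_r}\le c$, where c ≥ 0 is an integer and ports may repeat.

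A *state* assigns values to all blocks. A *move* from z to z′ is legal if the coordinatewise maximum h = max(z,z′) satisfies every row. Two states are *connected* if a sequence of legal moves joins them.

Rows with c ≥ r always hold, and we discard them. A legal move can be divided into legal moves that each change one block.

### 3.4 Hardness Analysis

A two-counter machine has a halting instruction and instructions of two other kinds: "increment counter j and go to i′", and "if counter j is zero go to i′, otherwise decrement it and go to i″". The input is the initial value of the first counter. We may assume that both counters are emptied before halting. There is a fixed machine whose halting set is complete for the recursively enumerable sets [10].

**Lemma 1.** Let n₁,…,n_m ≥ 2 satisfy Σ(n_i−1) ≥ 3. From a two-counter machine one can compute a packing system with discrete blocks of sizes n₁,…,n_m, a state z^fin, and a rational state z^c for each input c, such that z^c is connected to z^fin exactly when the machine halts on c. These states satisfy all rows and agree on the discrete blocks. The states z⁰ and z^fin are integral.

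*Proof.* **A map with two pieces.** Give each instruction i three coordinates (s_i, y_{i1}, y_{i2}), and let d be the total number of coordinates. Encode the configuration (i,c₁,c₂) by setting triple i to $(1,2^{-c_1},2^{-c_2})$ and all other triples to zero.

Let τ be the sum, over the test instructions i, of the coordinate y_{ij} of the counter that i tests. On an encoded configuration, τ = 1 if a zero branch is about to be taken, and τ ≤ 1/2 otherwise.

Define two linear maps. The map A₀ sends the triple of each test instruction, unchanged, to its zero successor. The map A₁ sends the triple of each increment instruction to its successor, halving the relevant coordinate. It also sends the triple of each test instruction to its nonzero successor, doubling the relevant coordinate. Each map sends the remaining triples to zero.

Let Z₀ be defined by τ ≥ 1, and Z₁ by τ ≤ 1/2. In Z_i we also require s_halt = 0, and that both the point and its image under A_i lie in [0,1]^d. These are disjoint rational polytopes. The partial map that equals A_i on Z_i performs one machine step on encoded configurations. It is undefined at the code ω of the halting configuration with empty counters.

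**Two cycles of modes.** Define modes and Γ for the discrete blocks as in §3.2. The graph Γ contains two cycles that meet exactly in one edge uv:

- If some n_i ≥ 4, take two triangles.
- Otherwise, if some n_i = 3, there is a second block, and we take two squares of a triangular prism.
- Otherwise there are at least three blocks, and we take two adjacent faces of a cube.

Direct the common edge from u to v, and the other two paths from v to u. Call this digraph Θ. The mode v has two outgoing arcs, e₀ and e₁. Every other mode of Θ has one.

**Rows.** Give each mode w of Θ a register Y_w ∈ [0,1]^d. Each coordinate y of a register is a continuous block with ports y and 1−y.

By substituting −y = (1−y)−1 and clearing denominators, any rational linear inequality in the registers takes the form $\sum_{j=1}^r z_{p_j}\le c$, with c a possibly negative integer. For a nonempty set I of discrete ports, *imposing it on I* means adding the row

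$$\sum_{j=1}^r z_{p_j}+N\sum_{p\in I}z_p\le c+N|I|,\qquad N=r+|c|.$$

In a move, this row is the original inequality if h_p = 1 for all p ∈ I. Otherwise it holds automatically.

Let I(w) be the set of ports chosen by mode w. We add three kinds of rows.

- **Locks.** For w in Θ and each coordinate y of Y_w, impose y+(1−y) ≤ 1 on I(w). In a move this reads 1+|y−y′| ≤ 1, so it forces y = y′.
- **Transfers.** For each arc w→w′ of Θ other than e₀ and e₁, impose Y_{w′} = Y_w on I(w)∪I(w′). For e_i = v→w′, impose Y_v ∈ Z_i and Y_{w′} = A_iY_v on I(v)∪I(w′).
- **Barriers.** For each edge ww′ of Γ outside Θ, impose 0 ≤ −1 on I(w)∪I(w′).

Consider a move that changes one block, starting in a mode w of Θ. If the block is continuous, only the locks of w are active. So Y_w is fixed and the other registers are free. If the mode changes to w′, the registers do not change. The move is then legal exactly when ww′ is an edge of Θ whose transfer condition holds.

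**Correctness.** Let z^c have mode v, the code of the initial configuration in Y_v, and zero in all other registers. Define z^fin in the same way with Y_v = ω.

Suppose the machine halts. In each mode, write the required value into the next register and follow the corresponding arc. Every return to v performs one machine step. When Y_v = ω, clear the other registers. This reaches z^fin.

For the converse, attach to each state the pair (w,Y_w), where w is its mode. The transfers define a partial successor function on such pairs. It is single-valued because Z₀ and Z₁ are disjoint. A legal one-block move keeps the pair, replaces it by its successor, or replaces it by a predecessor.

The pair (v,ω) has no successor. Hence all three kinds of move preserve whether the forward orbit of the pair reaches (v,ω). If z^c is connected to z^fin, the machine therefore halts. □

**Lemma 2.** From a packing system one can compute a fat-tree with unit capacities and flows with integer demands, each allowed all of its shortest paths, with the following properties.

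- Each rational state z that satisfies the rows has a computable feasible routing R(z), which is integral if z is.
- There is a plan from R(z) to R(z′) exactly when z and z′ are connected.
- There is one unsplittable flow per discrete block. In these plans it can use only one designated path for each of its ports.

*Proof.* We work in one pod of a 2k-pod fat-tree, with k chosen below. The pod has k edge switches (*leaves*) and k aggregation switches (*spines*). Each leaf and each spine are joined by a unit link in each direction. The k shortest paths between two leaves are link-disjoint, so the two load rules agree.

We first give each leaf a list of spines that it may use, and enforce the lists at the end.

**Primary flows.** We create the following flows.

- Each block becomes a unit flow with the same ports. It is unsplittable if the block is discrete.
- Each row $\sum_{j=1}^r z_{p_j}\le c$ becomes a flow of demand r−c with r new ports y₁,…,y_r.
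- Each block port p that occurs ν times in the rows gets a chain of 2ν *relays*. A relay is a unit flow with two ports, *in* and *out*.

Each primary flow has its own source leaf and destination leaf, and each port has its own spine. The value of a port is the amount that its flow sends through that spine.

**Wires.** A wire is an ordered pair of ports, called its tail and head. For each block port p with a chain, create a wire from p to the in-port of the first relay. Create a wire from the out-port of each relay to the in-port of the next. If term j of a row is the i-th occurrence of p, create a *tap* wire from y_j to the out-port of relay 2i of p.

Every port is the tail of at most one wire and the head of at most one. The wires form a simple bipartite graph on the primary flows: blocks and even relays lie on one side, and rows and odd relays on the other.

A wire (p,q), with p a port of f and q a port of g, becomes a splittable unit flow from the source of f to the destination of g. The source of f lists the spines of f and of the heads of wires leaving f. The destination of g lists the spines of g and of the tails of wires entering g.

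A primary flow can use only its own spines, since any other spine on both of its lists would give two wires between the same two primary flows. The wire (p,q) can use only the spines of p and q, since any other would give either two such wires or a triangle.

Thus the wire shares one uplink with port p and one downlink with port q. Each of these links has no other user, and no other link is shared.

**From plans to moves.** In a safe step, let h_p be the larger of the two values of port p. A wire (p,q) must fit one unit into its two shared links, so h_p+h_q ≤ 1. A relay has h_in+h_out ≥ 1. By induction, h_out ≥ h_p along the chain of p.

The taps now give $h_{y_j}\le 1-h_{p_j}$. Summing over a row,

$$r-c\le\sum_j h_{y_j}\le r-\sum_j h_{p_j}.$$

So the blocks make a legal move.

**From moves to plans.** Let h assign values in [0,1] to the block ports and satisfy the rows. Define a routing aux(h) of the other flows.

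- Each relay of p puts h_p on its out-port and 1−h_p on its in-port.
- Each chain wire or tap of p puts 1−h_p on the end nearer to p, and h_p on its far end. For a tap, the nearer end is the relay.
- Each row flow fills its ports in order, putting at most $1-h_{p_j}$ on y_j. The row guarantees enough room.

The routing (z,aux(h)) is feasible whenever z ≤ h. Put R(z) = (z,aux(z)).

Given a legal move from z to z′, let h = max(z,z′). Change aux(z) to aux(h) one flow at a time: first the row flows, then the taps, then each chain from its far end toward p. The new row amounts fit because 1−h ≤ 1−z. Every later flow increases only at its far end, to h_p, where its neighbors already carry at most 1−h_p. These steps are safe by Property 2.

The step from (z,aux(h)) to (z′,aux(h)) is safe. Reversing the same procedure for z′ then reaches R(z′).

**Enforcing the lists.** Take k larger than the number of ports and larger than three times the number of leaves used so far. For a source leaf ℓ with list S, take two new leaves ℓ′ and ℓ″. Add a splittable flow from ℓ to ℓ′ with one unit on each spine outside S. Add another from ℓ″ to ℓ′ with one unit on each spine in S. Include these *blocking flows* in every R(z).

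Together they fill every link into ℓ′. Neither can increase on any path in a safe step, so neither ever changes. The unlisted uplinks of ℓ are therefore permanently full. Destination leaves are treated symmetrically. □

**Theorem 1.**

(a) There are a fixed fat-tree with unit capacities, a fixed set of flows of which exactly one is unsplittable, and a fixed final routing, for which UEP is complete for the recursively enumerable sets. The initial routing is the only input. Demands are integers, and every flow may use all of its shortest paths.

(b) For any n₁,…,n_m ≥ 2 with Σ(n_i−1) ≥ 3, UEP is undecidable with m unsplittable flows that have n₁,…,n_m allowed paths.

(c) If the fat-tree and the flows are part of the input, UEP with one unsplittable flow is undecidable even when the initial and final routings are integral.

*Proof.* For (a), apply Lemmas 1 and 2 to the fixed machine, with one discrete block of size 4. For (b), use the given sizes and restrict each unsplittable flow to the paths of its ports. For (c), let the machine vary and use input 0. □

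A computable bound on the length of a shortest plan would reduce UEP to finitely many linear programs. So no such bound exists, even in the network of (a).

## 4 Three Flows and Bounded Flow Tables

**Theorem 2.** Use the link rule, and let every flow use all paths of a directed network. With fixed numbers of splittable and unsplittable flows, UEP is undecidable exactly when there are at least two splittable flows and at least one unsplittable flow. Undecidability holds in acyclic networks.

*Proof.* Take the system of Lemma 1 with one discrete block. For term j of each row ρ, create a unit link e_{ρ,j}. We use three flows, each with its own source and sink.

The *red* flow is splittable and has one unit of demand per continuous block B. Its source has a unit link to a node s_B. For each port p of B, a path leads from s_B to the red sink through all links e_{ρ,j} whose term is p. These links are joined using new nodes and new unit links.

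The *unsplittable* flow has demand 1 and one such path for each port of the discrete block.

The *blue* flow is splittable. For each row ρ with r terms and bound c, it has r−c units of demand, and its source has a link of capacity r−c to a node s_ρ. Unit links lead from s_ρ to the tail of each e_{ρ,j}, and from the head of each e_{ρ,j} to the blue sink.

The port paths are internally disjoint, and the network is acyclic. A link that leaves the interior of a port path leads to the blue sink, so the other two flows can use only their port paths. All links out of the red and blue sources are full in every feasible routing. Each feasible routing therefore determines a state z.

The blue flow puts at least r−c units on the links e_{ρ,1},…,e_{ρ,r}. A safe step thus satisfies $r-c\le\sum_j(1-h_{p_j})$ and induces a legal move.

Conversely, let blue(h) route the blue flow on its direct paths, with the row amounts of aux(h). A legal move with h = max(z,z′) is carried out by

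$$(z,\mathrm{blue}(z))\to(z,\mathrm{blue}(h))\to(z',\mathrm{blue}(h))\to(z',\mathrm{blue}(z')).$$

This proves undecidability. Further flows can be added on isolated links.

With no unsplittable flow we have Δ = 0, and Theorem 4 applies. With at most one splittable flow, Property 2 joins any two feasible routings of the same mode in one step. An edge ww′ of Γ can be crossed exactly when some routing of the splittable flow is feasible in both modes, which is a linear program. UEP is then connectivity in a finite graph. □

Next, suppose that during a step a switch needs one table entry for each path through it that a flow uses before or after the step.

**Theorem 3.** If one switch has a bounded table, UEP is undecidable in a fixed fat-tree in which all flows are splittable.

*Proof.* Take the system of Lemma 1 with one discrete block of size 4. Replace that block by four continuous blocks (b_w, 1−b_w), where b_w replaces the port of mode w in every row.

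Apply Lemma 2, but give the four ports 1−b_w a common spine. These ports occur in no row and so have no wires. No wire can use the common spine, because no wire enters a block flow. The four flows cross it on separate links, so the proof of Lemma 2 is unaffected. The blocking flows occupy a fixed number t of entries at this spine. Set its table size to t+3.

Every step now has some w with b_w = 1 at both ends. Label the step with such a w. The locks keep Y_w fixed during the step.

If consecutive steps have labels w ≠ w′, their common stage has b_w = b_{w′} = 1. So ww′ is an edge of Θ, and its transfer condition holds at that stage. The first and last labels are v. The argument on pairs (w,Y_w) in Lemma 1 shows that the machine halts.

Conversely, simulate a change of mode from w to w′ by raising b_{w′} to 1 and then lowering b_w to 0. These moves are legal and respect the table size. □

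## 5 A Decision Algorithm

The reduction needs two cycles of modes. We now show that one cycle never suffices.

**Theorem 4.** UEP is decidable when Δ ≤ 2, for any network and any number of splittable flows.

We derive this from a general statement.

**Theorem 5.** Given a rational polytope Φ ⊂ ℝ^d×ℝ^d and rational points a and b, one can decide whether a and b are connected in the undirected graph on ℝ^d with edge set Φ.

*Proof of Theorem 4 from Theorem 5.* When Δ ≤ 2, the graph Γ is a vertex, an edge, a triangle or a 4-cycle. Number its m modes cyclically. Let Φ_{2i} be the set of safe steps within mode i, and let Φ_{2i+1} be the set of safe steps from mode i to mode i+1. Each is a rational polytope.

Tag routings with unit vectors $\mathbf e_j$, indexed modulo 2m. Let Φ be the convex hull of all pairs

$$\big((\mathbf e_j,x),(\mathbf e_{j+1},x')\big),\qquad (x,x')\in\Phi_j .$$

If either end of a pair in Φ has a unit vector as its tag, the pair comes from a single Φ_j. A feasible routing of mode i has two tagged copies, with tags $\mathbf e_{2i}$ and $\mathbf e_{2i+1}$, and they are adjacent. By Property 1, a plan exists exactly when the tagged initial and final routings are connected. □

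The proof of Theorem 5 repeatedly contracts the graph until every vertex has degree at most two. It then finds a linear map that tracks motion along a component. We use two known tools.

- Call a set *semilinear* if it is a Boolean combination of rational linear inequalities. Semilinear sets are effectively closed under first-order definitions, by Fourier–Motzkin elimination.
- Given a rational square matrix M and rational vectors x and y, one can decide whether M^j x = y for some integer j ≥ 0 [14].

### 5.1 Convex Spaces

**Definition 2.** A *convex space* is a quotient Q = D/≈. Here D is a convex semilinear set, and ≈ is a semilinear equivalence relation that is convex as a subset of D×D.

Mixtures tq+(1−t)q′ of classes are well defined. A map between convex spaces is *affine* if it is semilinear and preserves mixtures. A *face* is a nonempty convex subset H such that tq+(1−t)q′ ∈ H, with 0<t<1, implies q,q′ ∈ H.

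For a nonempty convex semilinear K ⊂ Q, let $\tilde K\subset D$ be the union of its classes. A class is *interior* to K if it meets the relative interior of $\tilde K$. Put

$$U_K=\operatorname{span}\{x-y:\ x,y\in\tilde K,\ x\approx y\},\qquad A_K=\operatorname{aff}(\tilde K)/U_K .$$

Let ℓ_K: K→A_K be the natural map, and let dim K = dim A_K.

An affine map φ: K→K′ induces a rational affine map A_K→A_{K′}. Indeed, x ↦ ℓ_{K′}(φ[x]) extends affinely to $\operatorname{aff}(\tilde K)$, and its linear part vanishes on U_K.

**Lemma 3.**

(a) Q has finitely many faces. They are semilinear and computable.

(b) Every q is interior to the smallest face ⟨q⟩ containing it. If q is interior to K, then K ⊂ ⟨q⟩.

(c) ℓ_K maps the interior elements of K injectively onto an open subset of A_K.

(d) The equivalence relation generated by two convex semilinear equivalence relations on D is convex, semilinear and computable.

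*Proof.* (a) The faces of Q correspond to those faces of D that are unions of classes. The hyperplanes defining D divide it into finitely many relatively open convex cells. A face that meets a cell contains it. So it suffices to test each union of cells.

(b) Let H be the set of all u such that q = tu+(1−t)u′ for some u′ and some 0<t<1. Mixing such an expression with q decreases t, so two of them can be given the same t and then mixed. Thus H is convex. It is a face, it contains q, and it lies in every face that contains q. Hence H = ⟨q⟩.

Taking u interior to H shows that q is interior to H. The last assertion holds because a segment in $\tilde K$ can be extended beyond a relative interior point.

(c) Openness is clear. The set of differences defining U_K is convex and symmetric. Hence every vector of U_K has the form c(x−y), with c ≥ 0 and x ≈ y in $\tilde K$.

Let z and z′ be distinct relative interior points with z′−z = c(x−y). By compactness, for all small t>0, every point r of the segment [z,z′] can be written as ty+(1−t)r′ with $r'\in\tilde K$. Then

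$$r\approx tx+(1-t)r'=r+t(x-y).$$

Take t = c/N for a large integer N and apply this N times. This gives z ≈ z′.

(d) Two chains of equivalences can be padded to the same length and alternation pattern, and then mixed. So the generated relation is convex. The proofs of (b) and (c) use only convexity, and therefore apply to it.

Its faces are the faces of D that are unions of classes of both given relations. For each such face H, the space U_H is the sum of the two corresponding spaces. By (b) and (c), x and y are equivalent exactly when they have the same smallest such face H and x−y ∈ U_H. This condition is effectively semilinear. □

All partial affine maps below have convex domains.

**Lemma 4.** Let φ be a partial affine map from Q onto Q′, and let H′ be a face of Q′. There is a face H = φ\*H′ of Q with the following properties.

(a) Every interior element of H′ has a preimage interior to H.

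(b) dim H ≥ dim H′.

(c) If the dimensions are equal, then φ⁻¹(H′) = H ∩ dom φ. On this set ℓ_{H′}∘φ = θ∘ℓ_H, for a rational affine bijection θ: A_H→A_{H′}.

In particular, φ\* is injective on the faces whose dimension it preserves.

*Proof.* Put K = φ⁻¹(H′). By Lemma 3(b), all interior elements of K have the same smallest face H in Q. They are interior to H, and K ⊂ H. Fix one such element q.

If q′ is interior to H′, write q′ = tφ(q)+(1−t)φ(u) with u ∈ K and 0<t<1. Then tq+(1−t)u is a preimage of q′ that is interior to K. This proves (a).

The map A_K→A_H induced by inclusion is injective on an open set, by Lemma 3(c), so it is injective. The map A_K→A_{H′} induced by φ is surjective. This proves (b). If the dimensions are equal, both maps are bijections, which gives θ.

Still assuming equality, let u ∈ H ∩ dom φ and put r = tu+(1−t)q. This element is interior to H. The interior of K has an open image in A_H. So for small t>0, r has the same ℓ_H-value as some interior element of K, and by Lemma 3(c) it equals that element. Thus φ(r) ∈ H′. Since H′ is a face, φ(u) ∈ H′, which proves (c).

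Finally, in the equality case H determines H′ = φ(H ∩ dom φ). □

### 5.2 Algorithm Design

We construct convex spaces Q_n and partial affine maps α_n, β_n from Q_n to Q_{n+1}. Start with Q₀ = Φ and Q₁ = ℝ^d, with α₀ and β₀ the two projections.

Given α_n and β_n, let Q_{n+2} be the quotient of dom α_n ∩ dom β_n by the equivalence relation generated by "same α_n-image" and "same β_n-image". For q in this common domain, put

$$\beta_{n+1}(\alpha_n q)=\alpha_{n+1}(\beta_n q)=[q].$$

The new maps are undefined elsewhere. They are well defined, affine and onto. Everything is computable by Lemma 3(d).

Let G_n be the bipartite multigraph on Q_n ⊔ Q_{n+1} that joins q to α_n q and to β_n q whenever these exist. The *height* of a walk counts +1 for each β-edge crossed in the direction of the map, and −1 for each β-edge crossed against it. The α-edges count 0.

**Property 3.** Two elements of Q_{n+1} are joined by a walk of height j in G_n exactly when they are joined by one in G_{n+1}.

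*Proof.* Apart from immediate backtracking, such a walk in G_n consists of passages α_n q, q, β_n q and their reverses. Replace q by [q]. The passage has height 1 in both graphs.

Conversely, consider a two-edge walk in G_{n+1} through a class. It leads from α_n q or β_n q to α_n q′ or β_n q′, where q and q′ belong to that class. In G_n, the elements q and q′ are joined by a walk of height 0. Entering and leaving that walk gives the same total height as the two-edge walk. □

Connectivity and heights between elements of Q_n are therefore unambiguous. Put a₁ = a and b₁ = b. Let a_{n+1} be any image of a_n under α_n or β_n, and define b_{n+1} likewise, using rational representatives.

By Property 3, a and b are connected exactly when a_n and b_n are. If a_n or b_n has no image, it is isolated in G_n, and the answer is yes exactly when a_n = b_n. The algorithm stops with this answer whenever that case arises.

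If α_n and β_n are both injective, so are all later maps, since each is a restriction of the inverse of an earlier one. The graph G_n then has maximum degree two. Put f_n = α_n⁻¹β_n. The elements of Q_n connected to a_n are those of the form $f_n^j(a_n)$ with j ∈ ℤ.

> **Algorithm 1: Connectivity in a Polytope**
>
> **Input:** Φ, a, b. **Output:** Whether a and b are connected.
>
> 1. Compute the sequence until α_n and β_n are both injective for some n ≥ 1.
> 2. Run Steps 3 and 4 in parallel.
> 3. Explore the component of a_n in G_n. If it is finite, report whether it contains b_n.
> 4. Enumerate integers m ≥ n, semilinear maps λ from Q_m to a real vector space, and invertible rational matrices M. Go to Step 5 when λ∘f_m = Mλ on dom f_m and M^jλ(a_m) ≠ λ(a_m) for all j ≥ 1.
> 5. Find the integer j with M^jλ(a_m) = λ(b_m), if there is one. Answer yes exactly when j exists and $f_m^j(a_m)=b_m$.

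The first test in Step 4 is semilinear. The second test and Step 5 use [14], applied to M and M⁻¹.

If $b_m=f_m^j(a_m)$, then λ(b_m) = M^jλ(a_m). Since M is invertible and this orbit is not periodic, at most one integer j satisfies that equation. Every answer of the algorithm is therefore correct.

### 5.3 Termination

**Definition 3.** A sequence of nonempty sets B_n ⊂ Q_n×Q_n, given for all sufficiently large n, is *hereditary* if (q,q′) ∈ B_n whenever (α_n q, α_n q′) or (β_n q, β_n q′) exists and belongs to B_{n+1}.

The sets B_n need not be semilinear.

**Lemma 5.** For a hereditary sequence there are an index m and, in each Q_n with n ≥ m, a set of *regular* elements such that:

(a) Every B_n with n ≥ m contains a pair of regular elements.

(b) For n ≥ m, every regular element of Q_{n+1} has a regular α_n-preimage and a regular β_n-preimage.

(c) There are a semilinear vector-valued map λ on Q_m, injective on regular elements, and an invertible rational matrix M, such that λ(q′) = M^jλ(q) whenever a walk of height j leads from q to q′.

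*Proof.* Let k_n be the maximum of dim⟨q⟩+dim⟨q′⟩ over (q,q′) ∈ B_n. Let $\mathcal H_n$ be the finite set of pairs (⟨q⟩,⟨q′⟩) that attain it.

By heredity and Lemma 4(a,b), k_n ≥ k_{n+1}. So k_n is eventually constant. From then on, $\alpha_n^*$ and $\beta_n^*$ map $\mathcal H_{n+1}$ into $\mathcal H_n$ and preserve the dimension of both coordinates. They are injective by Lemma 4. Hence $|\mathcal H_n|$ is eventually constant, and both maps are bijections for all n from some m on.

Let $\mathcal F_n$ be the set of faces that occur in pairs of $\mathcal H_n$. For n ≥ m, both $\alpha_n^*$ and $\beta_n^*$ map $\mathcal F_{n+1}$ onto $\mathcal F_n$ and preserve dimension. So they are bijections here too.

Call q ∈ Q_n regular if $\langle q\rangle\in\mathcal F_n$. Then (a) holds by definition, and (b) follows from Lemma 4(a).

For (c), choose rational coordinates on each A_H. Let λ_n(q) have one group of coordinates for each $H\in\mathcal F_n$. This group is (1,ℓ_H(q)) if q ∈ H, and zero otherwise. By Lemma 4(c), there are invertible rational matrices M_α and M_β with

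$$\lambda_{m+1}\circ\alpha_m=M_\alpha\lambda_m,\qquad \lambda_{m+1}\circ\beta_m=M_\beta\lambda_m$$

on the respective domains. Put λ = λ_m and $M=M_\alpha^{-1}M_\beta$. The required identity holds for two-edge walks in G_m, and hence for all walks between elements of Q_m.

Suppose q and q′ are regular and λ(q) = λ(q′). The leading coordinates of the groups show that q′ ∈ ⟨q⟩ and q ∈ ⟨q′⟩. So both are interior to the same face H, and ℓ_H(q) = ℓ_H(q′). Lemma 3(c) gives q = q′. □

*Proof of Theorem 5.* It remains to show that Algorithm 1 stops.

Suppose that Step 1 runs forever. Let B_n be the set of pairs of distinct elements of Q_n joined by a walk of height 0. It is nonempty because α_n or β_n is not injective. The sequence is hereditary by Property 3. Lemma 5 gives two distinct regular elements of Q_m with the same λ-value, a contradiction.

Now suppose that the algorithm passes Step 1 at index n and never stops. The component in Step 3 is then infinite. For i ≥ n, let O_i be the set of elements of Q_i connected to a_i.

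An infinite connected graph of maximum degree two is a path. So by Property 3 and induction, the component of a_i in G_i is an infinite path with sides O_i and O_{i+1}. The sets B_i = {(q,q): q ∈ O_i} form a hereditary sequence. Apply Lemma 5 to it, with m ≥ n.

Every O_i with i ≥ m contains a regular element. Suppose O_{i+1} contains r ≥ 1 regular elements. Their preimages are unique, so they are regular by Lemma 5(b). The 2r edges to these preimages lie in a path and so cover at least 2r+1 vertices. Hence O_i contains at least r+1 regular elements.

Descending from arbitrarily large i, we find infinitely many regular elements in O_m. They have distinct λ-values, all of the form M^jλ(a_m). This orbit is therefore not periodic, and the triple (m,λ,M) passes Step 4. The algorithm then stops, a contradiction. □

## 6 Tolerating Transient Congestion

We finally let σ vary. The *congestion* of a step is its largest ratio of transient load to capacity. The congestion of a routing x is that of the step from x to x.

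Give each edge ww′ of Γ a weight: the least congestion of a step from mode w to mode w′ that leaves the splittable flows unchanged. This is a linear program. Let σ\* be the least value that bounds the congestion of a, the congestion of b, and all weights on some path in Γ between their modes. It is rational and computable.

**Proposition 1.** There is no plan for σ < σ\*, and there is a plan for every σ > σ\*.

*Proof.* The first claim follows by dividing a plan into one-flow steps.

For the second, follow an optimal path in Γ, using an optimal step on each edge. It remains to join routings x and x′ of the same mode, each with congestion at most σ\*. As in SWAN [2], interpolate linearly in N equal steps. The transient load of a step is at most the load at its start plus 1/N times the load of x′. Its congestion is therefore at most σ\*(1+1/N), which is below σ for large N. □

For each instance, then, only the single threshold σ = σ\* can be difficult. In Theorem 1 the initial and final routings have the same mode and congestion 1. With σ = 1+ε, the update takes at most ⌈1/ε⌉ steps and the unsplittable flow never moves. With σ = 1, the number of steps has no computable bound.

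## 7 Conclusion

We proved that the existence of a congestion-free update is undecidable for mixed traffic with arbitrarily precise splitting ratios, even in a fixed fat-tree with one unsplittable flow. The problem is decidable when the unsplittable flows have at most two alternative paths in total, and undecidable from three on. Under the link rule, undecidability begins at exactly two splittable flows and one unsplittable flow. The complexity of the decidable cases Δ = 1 and Δ = 2 is not determined here.
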